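\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Succ}{succ}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Move}{Move}
\DeclareMathOperator{\size}{size}

\title{Two-Objective Planning in Stochastic Games:\\ Frontier Size and Computational Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning against an adversary with one reward and one safety constraint is a basic task in robust and safe reinforcement learning. It is modelled by a turn-based stochastic game with two discounted objectives. The Pareto frontier of such a game has been known since 2016 to be a polygon, so the problem is decidable. Two questions were left unanswered: 1) how many vertices the polygon can have; 2) whether the problem can be solved in polynomial time, as it can for a fixed discount factor once the adversary or the constraint is removed. This paper answers both. The number of vertices is at most the number of deterministic stationary policies of the agent, whatever the rewards, the probabilities and the discount factor, and this bound is attained. Planning to accuracy $2^{-b}$ is PSPACE-complete when $b$ is written in unary and EXPTIME-complete when $b$ is written in binary. The exact problem is EXPTIME-hard for every fixed discount factor, so it has no polynomial-time algorithm, and it lies in EXPSPACE. We also show that value iteration with pruning reaches accuracy $\epsilon$ in time polynomial in the size of the game, the effective horizon, $\log(1/\epsilon)$ and the true number of vertices.
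\end{abstract}

\section{Introduction}

Many tasks in reinforcement learning ask for a policy that earns a high reward and respects a constraint, whatever an opponent or a disturbance does \citep{mannor2004,yu2021}. Even when the model is known, one has to solve a planning problem of the form
\begin{equation}\label{eq:problem}
\max_{\pi}\ \inf_{\sigma}\ \mathbb{E}^{\pi,\sigma}\Big[\sum_{k\ge0}\gamma^k r^{(1)}_{s_k}\Big]
\qquad\text{s.t.}\qquad
\inf_{\sigma}\ \mathbb{E}^{\pi,\sigma}\Big[\sum_{k\ge0}\gamma^k r^{(2)}_{s_k}\Big]\ \ge\ v_2,
\end{equation}
where $\pi$ and $\sigma$ are randomized, history-dependent policies of the agent and the adversary in a turn-based stochastic game. Without the adversary, Eq.~(\ref{eq:problem}) is a constrained Markov decision process (MDP) and reduces to a linear program \citep{altman1999}. Without the constraint, it is a zero-sum game that can be solved in strongly polynomial time for fixed $\gamma$ \citep{hansen2013}.

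Much less is known when both are present. \citet{chen2013} characterize the achievable payoff vectors by a Bellman equation for convex sets. \citet{brenguier2016} prove that with two objectives these sets have finitely many vertices, and deduce that the problem is decidable. Two issues remain. 1) Their finiteness proof rules out accumulation points by contradiction and gives no bound on the number of vertices. Their algorithm tries every number in turn, so it has no complexity bound either. 2) The PSPACE-hardness proof of \citet{chen2013} lets the number of objectives grow with the input. It does not exclude a polynomial-time algorithm for Eq.~(\ref{eq:problem}), and related problems about planar Pareto curves do have such algorithms \citep{zhang2023}.

We address both issues through the support functions of the achievable sets, which are convex functions of one variable. For the upper bounds, we observe that a move of the adversary never increases the gap between a support function and its chord. For the lower bounds, we write a support function as a parabola plus a weakly convex signal. A small game can build an exponentially fine polyhedral approximation of the parabola. Intersections with such polygons then sample the signal and move it sideways, which is enough to run a computation along the frontier.

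Our contributions are the following.

\textbf{1.} We determine the worst-case size of the frontier. If the agent has $k$ states with two choices each, there are at most $2^k$ vertices, and some game with $O(k)$ states has exactly $2^k$.

\textbf{2.} We give a pruned value iteration that converges linearly while storing polygons whose size is proportional to that of the true frontier times the effective horizon.

\textbf{3.} We prove that planning to polynomially many bits is PSPACE-complete and that planning to exponentially many bits is EXPTIME-complete. Exact planning is PSPACE-complete for acyclic games. In general it is EXPTIME-hard and in EXPSPACE.

\section{Related Work}

\subsection{Multi-Objective Stochastic Games}
Achievability in MDPs with several discounted objectives is decidable in polynomial time \citep{chatterjee2006}. For games, \citet{chen2013} prove PSPACE-hardness with many objectives and undecidability for deterministic policies, and they approximate the frontier of stopping games by value iteration. \citet{ashok2020} extend approximation to general reachability games, and \citet{graf2026} study qualitative objectives. The work closest to ours is \citep{brenguier2016}, whose finiteness theorem we make quantitative for discounted games by a different argument. That paper also shows that the iterates of value iteration can have unboundedly many vertices while the true frontier has two.

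Planar payoff sets also arise in two-player equilibrium problems. \citet{abreu2014} bound their number of vertices in repeated games. \citet{zhang2023} compute optimal correlated equilibria of finite-horizon turn-taking games in time polynomial in the input size and $\log(1/\epsilon)$. In their setting a state cuts a payoff set by a single half-plane, whereas our adversary intersects two computed sets. Theorem~\ref{thm:pspace} shows that this difference makes the problem PSPACE-hard.

\subsection{Polyhedral Approximation}
Approximating a convex function of one variable by a few chords is classical \citep{rote1992}, and rounding to a grid has been used to limit the size of Pareto sets in games \citep{chen2013b}. Exponentially fine approximations with short descriptions are known for the disk \citep{bental2001} and the parabola \citep{yarotsky2017}. They rely on reflections or on composition of functions. A game offers neither, so our doubling construction uses convex hulls and intersections instead. The signals that we place on the parabola are weakly convex in the sense of \citet{vial1983}. To compute with them we use two known devices: the encoding of stacks by real numbers \citep{siegelmann1995} and the two-rail encoding that removes negations from circuits \citep{goldschlager1977}.

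\section{Two-Objective Planning}

A game $G$ has $n$ states, each owned by the agent, the adversary or chance. State $s$ has a nonempty set of successors $\Succ(s)$ and a reward $r_s\in[-1,1]^2$. The owner of $s$ picks the next state, and chance does so according to a distribution $P(s,\cdot)$. Both players see all past states. The data, including the discount factor $\gamma\in(0,1)$, are rationals written in binary, with total length $|G|$. The effective horizon is $H=1/(1-\gamma)$. A game is \emph{acyclic} if its only cycle is a self-loop at a sink with reward zero.

A vector $v\in\R^2$ is \emph{achievable} at $s$ if some policy $\pi$ satisfies $\mathbb{E}^{\pi,\sigma}[\sum_k\gamma^kr_{s_k}]\ge v$ coordinatewise for all $\sigma$, when $s_0=s$. Deciding this is the threshold version of Eq.~(\ref{eq:problem}). The extreme points of the set of achievable vectors are the \emph{vertices} of the frontier at $s$.

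We first describe the frontier, then approximate it, and finally show how it can carry a computation.

\subsection{Polyhedral Representation}

For $v\in\R^2$ let $\ell_v(\lambda)=(1-\lambda)v_1+\lambda v_2$ on $[0,1]$. For convex functions on an interval, $g\wedge g'$ denotes the greatest convex function below both, and $\bigwedge$ is the same operation for a finite family. The Bellman operator acts on families $u=(u_s)$ of Lipschitz convex functions on $[0,1]$ by
\begin{equation}\label{eq:bellman}
(\B u)_s=\ell_{r_s}+\gamma\cdot
\begin{cases}
\max_{t\in\Succ(s)}u_t & \text{at agent states},\\
\bigwedge_{t\in\Succ(s)}u_t & \text{at adversary states},\\
\sum_t P(s,t)\,u_t & \text{at chance states}.
\end{cases}
\end{equation}
The next statement is the characterization of \citet{chen2013}, written for support functions.

\begin{prop}\label{prop:bellman}
The operator $\B$ is monotone and is a $\gamma$-contraction in the supremum norm. It has a unique fixed point $h$. Each $h_s$ is $2H$-Lipschitz and satisfies $|h_s|\le H$. A vector $v$ is achievable at $s$ if and only if $\ell_v\le h_s$ on $[0,1]$. See Appendix A for a proof.
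\end{prop}

Thus $h_s$ is the support function of the achievable set. When it is piecewise affine, its pieces are the functions $\ell_v$ for the vertices $v$.

A deterministic stationary policy $\pi$ assigns a successor $\pi(s)$ to each agent state. Call it \emph{greedy at} $\lambda$ if $h_{\pi(s)}(\lambda)=\max_{t\in\Succ(s)}h_t(\lambda)$ for every agent state $s$. A greedy policy need not attain any point of the frontier, but greedy policies control its shape.

\begin{prop}\label{prop:chord}
If the same policy is greedy at $a$ and at $a'>a$, then every $h_s$ is affine on $[a,a']$. See Appendix B for the proof.
\end{prop}

\subsection{Pruned Value Iteration}

The \emph{chord gap} of a convex function on an interval is the largest amount by which its chord over that interval exceeds it. Algorithm~\ref{alg} stores each function as a maximum of affine pieces. After each Bellman step it removes detail below a fixed fraction of the current error bound $\delta$. It does not need to know the number of vertices.

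\begin{algorithm}[ht]
\caption{Pruned Value Iteration}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialization:} $u_s=0$ for all $s$, and $\delta=H$.
\WHILE{$\delta>\epsilon$}
\STATE set $\tau=(1-\gamma)\delta/2$ and compute $w=\B u$ exactly;
\FOR{each state $s$}
\STATE starting from $0$, jump repeatedly to the farthest breakpoint of $w_s$ (counting $1$) for which the chord gap of the jump is at most $\tau$, until $1$ is reached;
\STATE write each chord as $\ell_v$ and round $v$ down to multiples of the power of two in $(\tau/2,\tau]$;
\STATE let $u_s$ be the maximum of the rounded chords;
\ENDFOR
\STATE $\delta=\gamma\delta+\tau$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Computing with Weakly Convex Signals}

\subsubsection*{Programs:}
Let $W\ge2$ be a power of two, and rescale $\lambda$ to $x=W\lambda\in[0,W]$. A \emph{program} is a list of gates $g_1,\dots,g_m$, which stand for convex functions on $[0,W]$. Gate $g_i$ is one of
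\[
\text{a rational affine function},\qquad \alpha g_j+\beta g_k,\qquad \max(g_j,g_k),\qquad g_j\wedge g_k,
\]
with $j,k<i$ and rational $\alpha,\beta\in[0,1]$. It may also be a \emph{feedback gate} $g_i=\kappa g_j$, where $j$ is arbitrary and $\kappa=(\gamma^2/2)^m$.

\begin{prop}\label{prop:program}
The equations of a program have a unique solution in Lipschitz convex functions. In polynomial time one can construct a game with discount factor $\gamma$, states $s_i$ and rationals $\omega_i>0$ such that $h_{s_i}(\lambda)=\omega_ig_i(W\lambda)$ for all $i$. The game has at most $3m+1$ states. Its agent states correspond to the $\max$ gates and have two successors each. It is acyclic if there is no feedback gate. See Appendix D for the proof.
\end{prop}

\subsubsection*{Approximating the parabola:}
A \emph{grid} of period $p$ is a set $\Lambda=c+p\Z$, where $c$ is an integer and $p\le W$ is a power of two. Let $Q_\Lambda$ be the piecewise affine interpolant of $x^2$ with nodes $\Lambda$, restricted to $[0,W]$. If $x$ is at distance $t$ from $\Lambda$, then
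\begin{equation}\label{eq:arch}
Q_\Lambda(x)=x^2+t(p-t).
\end{equation}
Write $\Lambda'=\Lambda+p/2$. Two interlaced interpolants produce two interlaced interpolants of half the period:
\begin{equation}\label{eq:double}
Q_{\Lambda\cup\Lambda'}=Q_\Lambda\wedge Q_{\Lambda'}\wedge\ell,
\qquad
Q_{(\Lambda\cup\Lambda')+p/4}=\max(Q_\Lambda,Q_{\Lambda'})-\tfrac{3}{16}p^2 .
\end{equation}
Here $\ell$ is the affine function that agrees with $Q_{\Lambda\cup\Lambda'}$ at $0$ and $W$.

\begin{prop}\label{prop:parabola}
For a grid $\Lambda$ of period $W/2^k$, the function $Q_\Lambda$ is computed by a program with $O(k+1)$ gates and no feedback. If $0\in\Lambda$, exactly $k$ of them are $\max$ gates. See Appendix D for the proof.
\end{prop}

\subsubsection*{Sampling and moving a signal:}

\begin{definition}[Signal]
The signal of a convex function $g$ on $[0,W]$ is the weakly convex function $\tilde g(x)=g(x)-x^2$. We put
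\[
\size(g)=\max\Big\{\frac{\operatorname{Lip}(g)}{3W},\ \frac{\sup|\tilde g|}{2W^2}\Big\},
\]
and call $g$ regular if $\size(g)\le1$.
\end{definition}

Maxima and convex combinations act pointwise on signals. The operation $\wedge$ does not, and we use it both to take minima on a grid and to pass a value to another point. Let $\theta=1/(16W^2)$. For a grid $\Lambda$ of period $p\ge2$ define
\begin{equation}\label{eq:macros}
\begin{aligned}
\Min_\Lambda(g,g')&=\big((1-\theta)Q_\Lambda+\theta g\big)\wedge\big((1-\theta)Q_\Lambda+\theta g'\big)\wedge Q_{\Lambda'},\\
\Move_\Lambda(g)&=\Min_\Lambda(g,g)-p^2/16 .
\end{aligned}
\end{equation}
Each of these costs $O(\log W)$ gates.

\begin{prop}\label{prop:sample}
Every $Q_\Lambda$ is regular. If the inputs have size at most $z$, where $z\ge1$, then so do the outputs of $\max$, convex combinations, $\Min_\Lambda$ and $\Move_\Lambda$. If $g,g'$ are regular, $f=\min(\tilde g,\tilde g')$ and $a\in\Lambda\cap[0,W]$, then:
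\begin{enumerate}
\item[(i)] the signal of $\Min_\Lambda(g,g')$ at $a$ is $\theta f(a)$;
\item[(ii)] for either sign with $a\pm p/2\in[0,W]$, the signal of $\Move_\Lambda(g)$ at $a\pm p/4$ is $\theta\tilde g(a)/2$;
\item[(iii)] if $f(a)\ge0$, then $\Min_\Lambda(g,g')(x)\ge 2ax-a^2$ for all $x\in[0,W]$.
\end{enumerate}
See Appendix D for the proof.
\end{prop}

\section{Discussion}

\begin{definition}[Planning problems]
The exact problem asks, given $G$, a state $s$ and $v\in\mathbb{Q}^2$, whether $v$ is achievable at $s$. The $b$-bit problem also receives an integer $b\ge1$. It requires the answer yes if $v$ is achievable, and the answer no if $v-(2^{-b},2^{-b})$ is not achievable. In the remaining case either answer is allowed.
\end{definition}

\begin{definition}[Frontier size]
$K$ denotes the largest number of vertices of the frontier at any state. The number of deterministic stationary policies is $\bar K=\prod_s|\Succ(s)|$, with the product taken over agent states.
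\end{definition}

\begin{theorem}[Frontier Size]\label{thm:size}
The interval $[0,1]$ can be divided into at most $\bar K$ intervals on each of which all the functions $h_s$ are affine. In particular $K\le\bar K$. For every $k\ge1$ and every $\gamma$ there is an acyclic game with $O(k)$ states, $k$ of them agent states, in which $K=\bar K=2^k$. See Appendix B for the proof.
\end{theorem}

The bound does not involve the number of adversary or chance states, nor any numerical datum of the game.

\begin{theorem}[Running Time]\label{thm:time}
For $\epsilon\in(0,1/2]$, Algorithm~\ref{alg} stops after $O(H\log(H/\epsilon))$ iterations with $\|u-h\|_\infty\le\epsilon$. Every stored function $u_s$ has $O(\min\{KH,\,H^2/\epsilon\})$ pieces. The number of bit operations is polynomial in $|G|$, $H$, $\log(1/\epsilon)$ and $\min\{K,1/\epsilon\}$. See Appendix C for the proof.
\end{theorem}

High accuracy is therefore cheap when the horizon is moderate and the agent has few decision states. The next two theorems show that it is expensive in general.

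\begin{theorem}[Polynomially Many Bits]\label{thm:pspace}
The $b$-bit problem with $b$ in unary is PSPACE-complete. Membership holds with $\gamma$ given in binary. Hardness holds for every fixed $\gamma$, already for acyclic games. The exact problem for acyclic games is also PSPACE-complete. See Appendices E and F for the proof.
\end{theorem}

\begin{theorem}[Exponentially Many Bits and Exact Planning]\label{thm:exp}
The $b$-bit problem with $b$ in binary is EXPTIME-complete. The exact problem is EXPTIME-hard and belongs to EXPSPACE. Both hardness statements hold for every fixed $\gamma$. See Appendices E and F for the proof.
\end{theorem}

By the time hierarchy theorem, the exact problem has no polynomial-time algorithm, even for $\gamma=1/2$. This conclusion needs no complexity assumption. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
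Two discounted objectives & \citet{brenguier2016} & This paper\\
\midrule
Number of vertices & finite & at most $\bar K$, attained\\
$b$ bits, $b$ in unary & decidable & PSPACE-complete\\
$b$ bits, $b$ in binary & decidable & EXPTIME-complete\\
Exact, acyclic games & decidable & PSPACE-complete\\
Exact, all games & decidable & EXPTIME-hard, in EXPSPACE\\
\bottomrule
\end{tabular}
\caption{Results for turn-based stochastic games with two objectives.}\label{tab}
\end{table}

An adversary state can be read as a state of a robust MDP whose uncertainty set consists of all distributions on its successors. The lower bounds therefore also hold for rectangular robust MDPs with one constraint, when both the policy and nature may depend on the history. The upper bounds use the fact that the agent observes the adversary's move, and we do not claim them for general uncertainty sets.

\section{Conclusion}

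Two-objective discounted games were known to have finite Pareto frontiers, with no bound on their size or on the cost of computing them. We have given a tight bound on the size, an algorithm whose cost adapts to it, and matching upper and lower complexity bounds at two scales of precision. Adding a single constraint makes a tractable adversarial planning problem provably intractable. We have not closed the gap between EXPTIME and EXPSPACE for the exact problem in games with cycles.

\begin{thebibliography}{99}

\bibitem[Abreu and Sannikov(2014)]{abreu2014}
Abreu, D.; and Sannikov, Y. 2014. An algorithm for two-player repeated games with perfect monitoring. \emph{Theoretical Economics}, 9(2).

\bibitem[Altman(1999)]{altman1999}
Altman, E. 1999. \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC.

\bibitem[Ashok et~al.(2020)]{ashok2020}
Ashok, P.; Chatterjee, K.; K\v{r}et\'insk\'y, J.; Weininger, M.; and Winkler, T. 2020. Approximating values of generalized-reachability stochastic games. In \emph{LICS}.

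\bibitem[Ben-Tal and Nemirovski(2001)]{bental2001}
Ben-Tal, A.; and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2).

\bibitem[Brenguier and Forejt(2016)]{brenguier2016}
Brenguier, R.; and Forejt, V. 2016. Decidability results for multi-objective stochastic games. In \emph{ATVA}, 227--243. arXiv:1605.03811.

\bibitem[Canny(1988)]{canny1988}
Canny, J. 1988. Some algebraic and geometric computations in PSPACE. In \emph{STOC}.

\bibitem[Chatterjee et~al.(2006)]{chatterjee2006}
Chatterjee, K.; Majumdar, R.; and Henzinger, T.~A. 2006. Markov decision processes with multiple objectives. In \emph{STACS}.

\bibitem[Chen et~al.(2013a)]{chen2013}
Chen, T.; Forejt, V.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013a. On stochastic games with multiple objectives. In \emph{MFCS}.

\bibitem[Chen et~al.(2013b)]{chen2013b}
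Chen, T.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013b. Synthesis for multi-objective stochastic games: An application to autonomous urban driving. In \emph{QEST}.

\bibitem[Goldschlager(1977)]{goldschlager1977}
Goldschlager, L.~M. 1977. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News}, 9(2).

\bibitem[Graf et~al.(2026)]{graf2026}
Graf, M.; Lin, A.; and Majumdar, R. 2026. Solving qualitative multi-objective stochastic games. arXiv:2602.12927.

\bibitem[Hansen et~al.(2013)]{hansen2013}
Hansen, T.~D.; Miltersen, P.~B.; and Zwick, U. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{Journal of the ACM}, 60(1).

\bibitem[Mannor and Shimkin(2004)]{mannor2004}
Mannor, S.; and Shimkin, N. 2004. A geometric approach to multi-criterion reinforcement learning. \emph{Journal of Machine Learning Research}, 5.

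\bibitem[Rote(1992)]{rote1992}
Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48.

\bibitem[Savitch(1970)]{savitch1970}
Savitch, W.~J. 1970. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2).

\bibitem[Siegelmann and Sontag(1995)]{siegelmann1995}
Siegelmann, H.~T.; and Sontag, E.~D. 1995. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50(1).

\bibitem[Stockmeyer and Meyer(1973)]{stockmeyer1973}
Stockmeyer, L.~J.; and Meyer, A.~R. 1973. Word problems requiring exponential time. In \emph{STOC}.

\bibitem[Vial(1983)]{vial1983}
Vial, J.-P. 1983. Strong and weak convexity of sets and functions. \emph{Mathematics of Operations Research}, 8(2).

\bibitem[Yarotsky(2017)]{yarotsky2017}
Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.

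\bibitem[Yu et~al.(2021)]{yu2021}
Yu, T.; Tian, Y.; Zhang, J.; and Sra, S. 2021. Provably efficient algorithms for multi-objective competitive RL. In \emph{ICML}.

\bibitem[Zhang et~al.(2023)]{zhang2023}
Zhang, H.; Cheng, Y.; and Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. In \emph{EC}. arXiv:2412.16934.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:bellman}}

\paragraph{The fixed point.}
The operation $\wedge$ preserves Lipschitz bounds. Indeed, if $f$ is $L$-Lipschitz on $[0,1]$, then $f(0)-L\lambda$ and $f(1)-L(1-\lambda)$ are affine minorants of $f$ that touch it at the endpoints. So the greatest convex minorant has slope at least $-L$ at $0$ and at most $L$ at $1$, and is $L$-Lipschitz.

The operator $\B$ is monotone, and $\B(u+c)=\B u+\gamma c$ for constants $c$. Hence it is a $\gamma$-contraction and has at most one fixed point. Since $1+\gamma H=H$, it preserves the closed set of families of convex functions that are $2H$-Lipschitz and bounded by $H$ in absolute value. The fixed point $h$ exists in this set.

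\paragraph{If $\ell_v\le h_s$, then $v$ is achievable.}
Put $w=(v-r_s)/\gamma$. We assign to each possible next state $t$ a vector $w_t$ with $\ell_{w_t}\le h_t$. At an adversary state take $w_t=w$.

At a chance state, $\ell_w\le\sum_tp_th_t$ for $p=P(s,\cdot)$. At an agent state the same holds for some distribution $p$, by the minimax theorem applied to $\sum_tp_th_t(\lambda)-\ell_w(\lambda)$, and the agent plays this $p$. In both cases let $\lambda_0$ minimize $\sum_tp_th_t-\ell_w$ on $[0,1]$. By the sum rule for subdifferentials, there are supporting lines $\ell_{w_t}$ of the functions $h_t$ at $\lambda_0$ whose $p$-average has the same slope as $\ell_w$. This average is at least $\ell_w$ at $\lambda_0$, hence everywhere. So $w\le\sum_tp_tw_t$.

Repeating this rule defines a policy and random vectors $v^0=v,v^1,\dots$ with $\ell_{v^k}\le h_{s_k}$. Against every adversary and for every $T$,
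\[
v\le\mathbb{E}\Big[\sum_{k<T}\gamma^kr_{s_k}+\gamma^Tv^T\Big].
\]
The coordinates of $v^T$ are at most $H$, so letting $T\to\infty$ proves the claim.

\paragraph{The converse.}
Let $y(\pi,s)\in\R^2$ be the coordinatewise infimum, over all adversaries, of the expected return of $\pi$ from $s$. Every achievable vector is below some $y(\pi,s)$. Let $c\le 2H$ be the supremum of $\ell_{y(\pi,s)}(\lambda)-h_s(\lambda)$ over all $\pi,s,\lambda$.

Conditioning on the first move gives $y(\pi,s)=r_s+\gamma w$. Here $w$ is an average of the vectors $y(\pi^t,t)$ of the continuation policies at agent and chance states, and is their coordinatewise minimum at adversary states. In the last case $\ell_w-c$ is an affine minorant of every $h_t$, hence of $\bigwedge_th_t$. In all cases Eq.~(\ref{eq:bellman}) gives $\ell_{y(\pi,s)}\le h_s+\gamma c$. Thus $c\le\gamma c$, and $c\le0$. \qed

\section{Proofs of Proposition \ref{prop:chord} and Theorem \ref{thm:size}}

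\paragraph{Proposition \ref{prop:chord}.}
Let $\pi$ be greedy at $a$ and $a'$. Let $c_t$ be the affine function that agrees with $h_t$ at these two points, and let $\Delta\ge0$ be the largest chord gap of any $h_t$ on $[a,a']$. Thus $h_t\ge c_t-\Delta$ on $[a,a']$.

Fix a state $s$. Put $g=(h_s-\ell_{r_s})/\gamma$, and let $c$ be the affine function that agrees with $g$ at $a$ and $a'$. We claim that $g\ge c-\Delta$ on $[a,a']$.
\begin{itemize}
\item At a chance state, $c=\sum_tP(s,t)c_t$, and the claim follows by averaging.
\item At an agent state, $c=c_{\pi(s)}$ because $\pi$ is greedy at both points. Hence $g\ge h_{\pi(s)}\ge c-\Delta$.
\item At an adversary state, let $t$ be any successor. Since $g\le h_t$, we have $c\le c_t$ on $[a,a']$, so $h_t\ge c-\Delta$ there. Outside $[a,a']$, convexity of $g$ gives $h_t\ge g\ge c$. Thus $c-\Delta$ is an affine minorant of every $h_t$ on all of $[0,1]$, and so it lies below $g=\bigwedge_th_t$.
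\end{itemize}
The chord gap of every $h_s$ is therefore at most $\gamma\Delta$. Hence $\Delta\le\gamma\Delta$, and $\Delta=0$. \qed

\paragraph{Theorem \ref{thm:size}.}
For each of the $\bar K$ policies, the set of points at which it is greedy is closed, and these sets cover $[0,1]$. By Proposition~\ref{prop:chord}, all $h_s$ are affine on the convex hull of each set. The hulls that are single points can be discarded, since the union of the others is closed and omits only finitely many points. Trimming overlaps gives the required division.

For tightness, take $W=2^k$ and $\Lambda=\Z$. The function $Q_\Lambda$ has $2^k$ pieces. Propositions~\ref{prop:parabola} and~\ref{prop:program} realize it, up to scaling, in an acyclic game with $O(k)$ states and $k$ agent states of two successors each. \qed

\section{Proof of Theorem \ref{thm:time}}

\paragraph{Error.}
The chords chosen for $w_s$ form a convex interpolant between $w_s$ and $w_s+\tau$. Rounding lowers it by at most $\tau$, so the new $u$ satisfies $\|u-w\|_\infty\le\tau$. If the old error is at most $\delta$, the new error is at most $\gamma\delta+\tau=(1-\frac1{2H})\delta$. The initial error is at most $H$. This gives the accuracy and the number of iterations.

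\paragraph{Number of pieces.}
Call a closed interval \emph{good} if the chord gap of $w_s$ on it is at most $\tau$. Subintervals of good intervals are good. Since each jump is as long as possible, a good interval contains at most two of the selected points. It therefore suffices to cover $[0,1]$ by few good intervals.

On each of the at most $K$ intervals where $h_s$ is affine, $w_s-h_s$ is convex and takes values in $[-\delta,\delta]$. Split this interval into two parts on which $w_s-h_s$ is monotone. Split each part into at most $\lceil2\delta/\tau\rceil=\lceil4H\rceil$ intervals on which $w_s-h_s$ varies by at most $\tau$. These intervals are good, because subtracting an affine function does not change chord gaps. So at most $4K\lceil4H\rceil$ points are selected.

For the other bound, if the old $u$ is $L$-Lipschitz, then $w$ is $(2+\gamma L)$-Lipschitz. Taking chords does not increase this constant, and rounding adds at most $\tau\le1/2$. By induction all functions are $3H$-Lipschitz. Intervals of length $\tau/(3H)$ are thus good, and $\tau>\epsilon/(2H)$. This gives $O(H^2/\epsilon)$ pieces.

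\paragraph{One Bellman step.}
Given the pieces of the successors of $s$, let $X$ consist of $0$, $1$ and all points of $[0,1]$ where two distinct pieces cross. The maximum, the minimum and any average of the successors' functions are affine between consecutive points of $X$. Hence so is $(\B u)_s$. At $x\in X$, a maximum or an average is evaluated directly. The value of $\bigwedge_tu_t$ is the least value at $x$ of a chord of $\min_tu_t$ between points $x'\le x\le x''$ of $X$. We output the line over each pair of consecutive points, omitting repeated lines. This takes polynomial time, and the bit length of the numbers grows by a factor of at most $\operatorname{poly}(|G|)$.

After rounding, all coefficients have absolute value $O(H)$ and $O(\log(H/\epsilon))$ bits. Pruning takes polynomial time as well, and the theorem follows. \qed

\section{Proofs of Propositions \ref{prop:program}, \ref{prop:parabola} and \ref{prop:sample}}

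\paragraph{Proposition \ref{prop:program}.}
Let $\omega_i=\omega(\gamma^2/2)^i$, where $\omega>0$ is small enough to put the rewards below in $[-1,1]^2$. Create a sink with reward zero. All unassigned probability goes to the sink, and all unassigned rewards are zero.
\begin{itemize}
\item For an affine gate, $s_i$ is a chance state with reward $\omega_i(g_i(0),g_i(W))$.
\item For $g_i=\alpha g_j+\beta g_k$, the chance state $s_i$ moves to $s_j$ with probability $\alpha\omega_i/(\gamma\omega_j)$ and to $s_k$ with probability $\beta\omega_i/(\gamma\omega_k)$. Each is at most $1/2$.
\item For a $\max$ gate, $s_i$ is an agent state, and for a $\wedge$ gate it is an adversary state. Its successors are two new chance states, one for each argument. The one for $g_j$ moves to $s_j$ with probability $\omega_i/(\gamma^2\omega_j)\le1/2$.
\item For $g_i=\kappa g_j$, the chance state $s_i$ moves to $s_j$ with probability $\kappa\omega_i/(\gamma\omega_j)$. This is at most $1$, because $i-j\ge1-m$.
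\end{itemize}
The operations $\max$ and $\wedge$ commute with positive scaling and with the substitution $x=W\lambda$. So after eliminating the sink and the auxiliary states, $h=\B h$ is exactly the system of gate equations for the functions $h_{s_i}(x/W)/\omega_i$. Proposition~\ref{prop:bellman} gives existence and uniqueness. \qed

\paragraph{Proposition \ref{prop:parabola}.}
We first verify Eq.~(\ref{eq:double}). The convex function $Q_{\Lambda\cup\Lambda'}$ lies below $Q_\Lambda$, $Q_{\Lambda'}$ and $\ell$. It equals one of them at $0$, at $W$ and at each of its nodes, and it is affine between consecutive such points. So it is their greatest convex minorant.

For the second identity, consider two consecutive points of $(\Lambda\cup\Lambda')+p/4$. Between them, one of the two grids is at distance at least $p/4$ and the other at distance at most $p/4$. By Eq.~(\ref{eq:arch}), the interpolant of the first grid is the larger one there. It is affine on this interval and equals $x^2+3p^2/16$ at both ends, as required.

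Now let the target grid be $c+(W/2^k)\Z$. Start from the grids $c+W\Z$ and $c+W/2+W\Z$. Their interpolants are maxima of at most two affine functions on $[0,W]$. Apply Eq.~(\ref{eq:double}) $k$ times, omitting the second identity in the last round. If $c=0$ and $k\ge1$, the first interpolant is affine, the second uses one $\max$ gate, and the rounds use $k-1$ more. If $k=0$, only the first interpolant is needed. \qed

\paragraph{Proposition \ref{prop:sample}.}
The slopes of $Q_\Lambda$ lie in $[-W,3W]$ and its signal lies in $[0,W^2/4]$, so it is regular. The operations $\max$, $\wedge$ and convex combination preserve Lipschitz bounds. They also preserve a bound $E$ on the absolute value of the signals; for $\wedge$ this holds because $x^2-E$ is convex. This covers $\Min_\Lambda$. For $E=2W^2z$, the signal of $\Move_\Lambda(g)$ is at most $W^2/4+\theta E+W^2/16\le E$ in absolute value. This proves the statement on sizes.

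Now let $g,g'$ be regular. Then $|f|\le2W^2$ and $f$ is $5W$-Lipschitz. Extend $f$ to $\R$ by constants, and put $d=p/2\ge1$. By definition, $\Min_\Lambda(g,g')$ is the greatest convex minorant on $[0,W]$ of $\min(F,Q_{\Lambda'})$, where
\[
F(x)=(1-\theta)Q_\Lambda(x)+\theta\big(x^2+f(x)\big).
\]
Let $\varphi$ be the piecewise affine function with nodes $\Lambda\cup\Lambda'$ that equals $x^2+\theta f(x)$ on $\Lambda$ and $x^2$ on $\Lambda'$. Its second differences at the nodes are at least $2d^2-4\theta W^2>0$, so it is convex.

Let $x\in[0,W]$, let $y$ be a nearest point of $\Lambda$, and put $t=|x-y|\le d$. Then
\begin{equation}\label{eq:phi}
\varphi(x)=x^2+t(d-t)+\theta(1-t/d)f(y).
\end{equation}
By Eq.~(\ref{eq:arch}), $Q_\Lambda(x)=x^2+t(2d-t)$ and $Q_{\Lambda'}(x)=x^2+(d-t)(d+t)$. Therefore
\begin{align*}
Q_{\Lambda'}(x)-\varphi(x)&=(1-t/d)\big(d^2-\theta f(y)\big)\ \ge\ 0,\\
F(x)-\varphi(x)&=td-\theta t(2d-t)+\theta\big(f(x)-f(y)\big)+\theta(t/d)f(y)\\
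&\ge t\big(d-2\theta d-5\theta W-2\theta W^2/d\big)\ \ge\ td\,(1-9\theta W^2)\ \ge\ 0 .
\end{align*}
So $\varphi\le\Min_\Lambda(g,g')$ on $[0,W]$. At each node in $[0,W]$, $\varphi$ equals $F$ or $Q_{\Lambda'}$, so equality holds there. By convexity, equality also holds between consecutive nodes that both lie in $[0,W]$.

Claims (i) and (ii) are now Eq.~(\ref{eq:phi}) with $t=0$ and $t=d/2$. For (iii), the function $\varphi(x)-(2ax-a^2)$ equals $\theta f(a)\ge0$ at $a$. It is at least $d^2-2\theta W^2>0$ at every other node, and it is affine between nodes. \qed

\section{Upper Bounds in Theorems \ref{thm:pspace} and \ref{thm:exp}}

Write $s_0$ for the queried state and $\epsilon=2^{-b}$.

\paragraph{Certificates.}
An \emph{$\eta$-certificate} consists of points $0=\lambda_0<\dots<\lambda_M=1$ and continuous functions $u_s$ that are affine on each cell $[\lambda_i,\lambda_{i+1}]$ and have nondecreasing slopes. For every cell and every state $s$, the following must hold at both ends of the cell:
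\begin{itemize}
\item at an agent state, $u_s\le\ell_{r_s}+\gamma u_t+\eta$ for some successor $t$, the same at both ends;
\item at an adversary state, $u_s\le\ell_{r_s}+\gamma u_t+\eta$ for all successors $t$;
\item at a chance state, $u_s\le\ell_{r_s}+\gamma\sum_tP(s,t)u_t+\eta$.
\end{itemize}
We also require $\ell_v\le u_{s_0}+\eta$ at every $\lambda_i$.

All these inequalities extend to whole cells. They imply $u\le\B u+\eta$; at an adversary state this uses the convexity of $u_s$. Iterating gives $u\le h+\eta H$. Hence an $\eta$-certificate proves
\begin{equation}\label{eq:sound}
\ell_v\le h_{s_0}+2\eta H .
\end{equation}

\paragraph{Unary $b$: PSPACE.}
Put $\rho=\epsilon/(6H)$, $M=\lceil4H/\rho\rceil$ and $\lambda_i=i/M$. A nondeterministic machine guesses the values $u_s(\lambda_i)$ from left to right, as multiples of $\rho/M^2$ of absolute value at most $H+1$. It checks that they form a $3\rho$-certificate. Each check involves at most three consecutive points, so polynomial space suffices. If the machine accepts, then $v-(\epsilon,\epsilon)$ is achievable by Eq.~(\ref{eq:sound}).

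Conversely, let $v$ be achievable. Obtain $u_s(\lambda_i)$ by rounding $h_s(\lambda_i)+\rho\lambda_i^2$ down to a multiple of $\rho/M^2$. The quadratic term adds $2\rho/M^2$ to each second difference, and rounding removes at most that much. So $u_s$ is convex. Also $|u_s-h_s|\le\rho$ at the points $\lambda_i$, which gives all conditions except those at agent states. There, choose $t$ to maximize $h_t$ at the left end of the cell. At the right end, $h_t$ is within $4H/M\le\rho$ of the maximum, so slack $3\rho$ is enough. The machine therefore has an accepting run. Finally, NPSPACE equals PSPACE \citep{savitch1970}.

\paragraph{Binary $b$: EXPTIME.}
Run Algorithm~\ref{alg} with accuracy $\epsilon/2$, and accept if and only if $\ell_v\le u_{s_0}+\epsilon/2$ on $[0,1]$. This answers the $b$-bit problem by Proposition~\ref{prop:bellman}. The quantities $K\le\bar K\le n^n$, $H$ and $b$ are at most exponential in the input length. By Theorem~\ref{thm:time}, so is the running time.

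\paragraph{The exact problem: EXPSPACE.}
We claim that $v$ is achievable if and only if there is a $0$-certificate with $M=\bar K$. One direction is Eq.~(\ref{eq:sound}). For the other, take $u=h$ and the division from Theorem~\ref{thm:size}, refined to exactly $\bar K$ cells. On a cell, the maximum at an agent state is an affine function and is a maximum of affine functions. A successor that attains it at the midpoint therefore attains it on the whole cell.

The existence of this certificate is an existential sentence over the reals in the unknowns $\lambda_i$ and $u_s(\lambda_i)$, and it has exponential length. Such sentences can be decided in space polynomial in their length \citep{canny1988}.

\paragraph{The exact problem for acyclic games: PSPACE.}
Compute $h$ backwards from the sink by the Bellman step of Appendix C, using unreduced fractions. Each list has at most $\bar K$ pieces, whose coefficients have at most $\operatorname{poly}(|G|)^n$ bits. So each list has length $2^{\operatorname{poly}(|G|)}$.

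A Bellman step consists of a bounded number of nested loops over list entries, together with comparisons and iterated sums and products of integers. These operations are in uniform NC. Hence any output bit can be computed in space polylogarithmic in the length of the lists, which is polynomial in $|G|$. Instead of storing a list, recompute each of its bits when needed. The recursion has depth at most $n$, so the total space is polynomial. The final test $\ell_v\le h_{s_0}$ is made in the same way, at the endpoints and breakpoints. \qed

\section{Lower Bounds in Theorems \ref{thm:pspace} and \ref{thm:exp}}

Fix a rational $\gamma\in(0,1)$.

\subsection{Reading the Answer}

Suppose that a program has a regular gate $g$, and that for a given integer $a\in[0,W]$ either $\tilde g(a)\ge\Delta$ or $\tilde g(a)\le-\Delta$, where $\Delta>0$. Let the program also contain $g_i=\Min_{a+2\Z}(g,g)$. Build the game of Proposition~\ref{prop:program}, and define $v$ by
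\[
\ell_v(\lambda)=\omega_i\,(2aW\lambda-a^2).
\]
In the first case, $v$ is achievable at $s_i$ by Proposition~\ref{prop:sample}(iii). In the second case, Proposition~\ref{prop:sample}(i) gives $h_{s_i}(a/W)\le\ell_v(a/W)-\omega_i\theta\Delta$. So the exact problem distinguishes the two cases, and so does the $b$-bit problem whenever $2^{-b}<\omega_i\theta\Delta$. It remains to construct suitable programs.

\subsection{PSPACE-Hardness}

We reduce from the truth of a quantified Boolean formula $\mathsf{Q}_qz_q\cdots\mathsf{Q}_1z_1\,\psi(z)$ with $\psi$ in conjunctive normal form, which is PSPACE-complete \citep{stockmeyer1973}. Let the variables take values $\pm1$. Put $W=2^{q+1}$ and
\[
x_k(z)=2^q+\sum_{j>k}z_j2^{j-1}\in(0,W),\qquad 0\le k\le q .
\]
Then $x_k(z)$ lies in the grid $\Lambda_k=2^k+2^{k+1}\Z$, and $x_{k-1}(z)=x_k(z)+z_k2^{k-1}$. For $k\ge1$ let $\Lambda_k^\pm=\Lambda_k\pm2^{k-1}$. These two grids have period $p_k=2^{k+1}$ and differ by half a period. We encode truth by a positive signal and falsity by a negative one.

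\paragraph{Literals.}
The point $x_0(z)$ is at distance less than $2^{k-1}=p_k/4$ from $x_{k-1}(z)$. The latter lies in $\Lambda_k^+$ if $z_k=1$ and in $\Lambda_k^-$ if $z_k=-1$. So the distance from $x_0(z)$ to $\Lambda_k^-$ is greater than $p_k/4$ if $z_k=1$, and less than $p_k/4$ otherwise. By Eq.~(\ref{eq:arch}), the regular function
\[
Q_{\Lambda_k^-}-\tfrac3{16}p_k^2
\]
has a signal at $x_0(z)$ that is a positive integer if $z_k=1$ and a negative integer if $z_k=-1$. Using $\Lambda_k^+$ gives the opposite literal.

\paragraph{Connectives and quantifiers.}
Replace disjunctions by $\max$ and conjunctions by $\Min_{\Lambda_0}$. By Proposition~\ref{prop:sample}(i), this gives a regular function $f_0$ whose signal at $x_0(z)$ encodes $\psi(z)$. For $k=1,\dots,q$ put
\[
f_k^\pm=\Move_{\Lambda_k^\pm}(f_{k-1}),\qquad
f_k=\begin{cases}\max(f_k^+,f_k^-)&\text{if }\mathsf{Q}_k=\exists,\\ \Min_{\Lambda_k}(f_k^+,f_k^-)&\text{if }\mathsf{Q}_k=\forall.\end{cases}
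\]
The two points $x_k(z)\pm2^{k-1}$ lie in $[0,W]$ and are half a period apart. So Proposition~\ref{prop:sample}(ii) gives
\[
\tilde f_k^\pm\big(x_k(z)\big)=\tfrac\theta2\,\tilde f_{k-1}\big(x_k(z)\pm2^{k-1}\big).
\]
By induction, $f_k$ is regular and its signal at $x_k(z)$ encodes $\mathsf{Q}_kz_k\cdots\mathsf{Q}_1z_1\,\psi(z)$. In particular, the sign of $\tilde f_q(2^q)$ gives the truth value of the formula.

At the relevant points the signals of literals have absolute value at least $1$, and each operation multiplies this lower bound by at least $\theta/2$. The program has polynomial size and no feedback. Thus $\log(1/\Delta)$ and $b$ are polynomially bounded, and the game is acyclic. \qed

\subsection{EXPTIME-Hardness}

We place the $i$-th configuration of a Turing machine at the point $x=4i$.

\paragraph{A homogeneous transition map.}
Fix a language in EXPTIME. After a polynomial-time encoding of the input, it is decided by a fixed deterministic one-tape machine over $\{0,1\}$, with blank symbol $0$, within $T$ steps. Here $T$ is a power of two and $\log T$ is polynomial in the input length. Halting configurations repeat forever.

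Following \citet{siegelmann1995}, view the tape as two stacks, with the scanned cell on top of one of them. Encode a stack $\beta_1\beta_2\cdots$ by $\xi=\sum_j2\beta_j3^{-j}\in[0,1]$. Its top bit is $\beta_1=\min(1,\max(0,3\xi-1))$. Popping gives $3\xi-2\beta_1$, and pushing $\beta$ gives $(\xi+2\beta)/3$. A configuration is a vector $y\in[-1,1]^D$, with $D$ constant. It consists of a verdict $y_1$, the two stack codes, one indicator for each control state, and a unit coordinate equal to $1$. The verdict is $1$ in the accepting state and $-1$ otherwise.

For a control state and a scanned bit, the indicator $\chi$ that both are current is the minimum of two indicators. The value that a stack code or a state indicator would take under the corresponding instruction is obtained from the operations above, and it lies in $[0,1]$ on every configuration. Its actual next value is the sum of $\min(\chi,\text{value})$ over all instructions. The next verdict is an affine function of the next state indicators.

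Replace every additive constant by the same multiple of the unit coordinate. We obtain a fixed map $\Phi:\R^D\to\R^D$ built from rational linear maps, $\max$ and $\min$. It sends each configuration to the next one and satisfies $\Phi(cy)=c\Phi(y)$ for $c>0$. Let $y^0$ be the initial configuration, which has polynomial bit length, and put $y^i=\Phi^i(y^0)$. The answer is the sign of $y_1^T$.

\paragraph{Applying the map to signals.}
Put $W=8T$ and $Q=Q_{4\Z}$. For $y\in\R^D$ write $\hat y=(y,-y)\in\R^{2D}$. We construct a subprogram $\hat\Phi$ with $2D$ inputs and $2D$ outputs, and a rational $\mu\in(0,1]$, with the following property. If regular inputs have signal vector $\hat y$ at a point of $4\Z\cap[0,W]$, then the outputs have signal vector $\mu\,\widehat{\Phi(y)}$ at that point.

Represent each subexpression $E$ of $\Phi$ by a pair of functions with signals $\mu_EE(y)$ and $-\mu_EE(y)$, where $\mu_E>0$ does not depend on $y$.
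\begin{itemize}
\item Negation swaps the pair. Multiplication by a positive rational changes only $\mu_E$. Zero is represented by $(Q,Q)$.
\item A convex combination with $Q$, whose signal vanishes on $4\Z$, lowers $\mu_E$ by any desired rational factor. So we may give two operands the same factor.
\item A sum is represented by averaging the two pairs.
\item For a maximum, apply $\Min_{4\Z}$ to the second components. Apply $\max$ to the first components, and multiply the resulting signal by $\theta$ through a convex combination with $Q$. A minimum is symmetric.
\end{itemize}
Finally lower all output factors to a common $\mu\le1$. This uses a constant number of the operations in Proposition~\ref{prop:sample}, and $\mu$ has $O(\log W)$ bits.

\paragraph{Shifting and initializing.}
For $j=1,\dots,2D$ define
\begin{align*}
\operatorname{Shift}&=\Move_{3+4\Z}\circ\Move_{2+4\Z}\circ\Move_{1+4\Z}\circ\Move_{4\Z},\\
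\operatorname{Init}_j(g)&=\Min_{4\Z}\big(\max(g,\ \hat y^0_j),\ \ \hat y^0_j+Wx\big).
\end{align*}
The two affine functions in the second line are regular. Let $g$ be regular. By Proposition~\ref{prop:sample}(ii), for $0\le i<T$ the signal of $\operatorname{Shift}(g)$ at $4i+4$ is $(\theta/2)^4\tilde g(4i)$.

The signals of the two affine functions are $\hat y_j^0-x^2$ and $\hat y_j^0+x(W-x)$. Both equal $\hat y^0_j$ at $0$. At $x=4,8,\dots,4T$, the first is at most $-15$ and the second is at least $15$. By Proposition~\ref{prop:sample}(i), the signal of $\operatorname{Init}_j(g)$ is therefore $\theta\hat y_j^0$ at $0$. At $4i$, for $1\le i\le T$, it is $\theta\tilde g(4i)$ provided that $|\tilde g(4i)|\le1$.

\paragraph{Closing the loop.}
The program consists of the equations
\begin{equation}\label{eq:loop}
I_j=\kappa O_j+(1-\kappa)Q,\qquad X_j=\operatorname{Init}_j(I_j),\qquad O_j=\operatorname{Shift}\big(\hat\Phi(X)_j\big),\qquad j=1,\dots,2D,
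\end{equation}
together with the gates that read $X_1$ at $a=4T$. The terms $\kappa O_j$ are its only feedback gates. The number of gates is $m=O(\log W)$ and does not depend on the value of $\kappa$, so we may set $\kappa=(\gamma^2/2)^m$. By Proposition~\ref{prop:program}, the program has a solution in Lipschitz convex functions.

We first check regularity. Let $z=\max_j\size(O_j)$, which is finite. Size is a convex functional, so $\size(I_j)\le\kappa z+1-\kappa$. Proposition~\ref{prop:sample} then gives $z\le\max\{1,\kappa z+1-\kappa\}$. Since $\kappa<1$, this forces $z\le1$. Hence the functions $I_j$ are regular, and so are the inputs of all the operations in Eq.~(\ref{eq:loop}).

Put $\nu=\theta\kappa\mu(\theta/2)^4$. We claim that
\[
\tilde X(4i)=\theta\,\nu^i\,\hat y^i\qquad(0\le i\le T).
\]
For $i=0$ this is the initialization. Suppose that it holds for some $i<T$. By the homogeneity of $\Phi$, the signal vector of $\hat\Phi(X)$ at $4i$ is $\mu\theta\nu^i\hat y^{i+1}$. Shifting and feedback give $\tilde I(4i+4)=\nu^{i+1}\hat y^{i+1}$. Its coordinates lie in $[-1,1]$, so $\operatorname{Init}$ multiplies them by $\theta$. This proves the claim.

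Thus $\tilde X_1(4T)=\theta\nu^T$ if the machine accepts, and $\tilde X_1(4T)=-\theta\nu^T$ otherwise. The game and the vector $v$ are constructed in polynomial time. With $\Delta=\theta\nu^T$, and with $g_i$ the gate that reads the answer, it suffices to take
\[
b=T\lceil\log_2(1/\nu)\rceil+\lceil\log_2(1/(\omega_i\theta^2))\rceil+1,
\]
whose binary representation has polynomial length. Hence both the exact problem and the $b$-bit problem with $b$ in binary are EXPTIME-hard. \qed

\end{document}
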